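# Sharp mean-square residual rates of the Halpern subgradient extragradient method in $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu proved strong convergence of the Halpern subgradient extragradient method for monotone Lipschitz variational inequalities in 2-uniformly convex, uniformly smooth Banach spaces. We ask whether the Halpern step also makes the method faster. We keep the step size constant and measure the root mean square of the residual $\|x_k-y_k\|$ over $n\le k<2n$. With the weights $\alpha_n=(n+1)^{-2/3}$, this quantity is $O(n^{-2/3})$ in every smooth 2-uniformly convex space, whereas the standard estimate is $O(n^{-1/2})$. In every infinite-dimensional $L^p$ space with $1<p<2$, no nonincreasing sequence of weights gives a worst-case rate $o(n^{-2/3})$. In these spaces the weights $(n+1)^{-\theta}$, $0<\theta\le1$, give the exact worst-case order $n^{-\min\{\theta,1-\theta/2\}}$. The same results hold for the Banach space form of the extra anchored gradient method, which attains $O(1/n)$ in Hilbert spaces. The lower bound comes from shock formation in a scalar conservation law.

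*Keywords:* Subgradient extragradient method, Halpern method, generalized projection, variational inequality, convergence rate, conservation law.

*2020 MSC:* 47J25, 47H05, 47J20, 65K15, 35L65.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$ be monotone and $L$-Lipschitz. We write $VI(C,A)$ for the set of points $u\in C$ such that
$$\langle v-u,Au\rangle\ge0\qquad\text{for all }v\in C.\tag{1.1}$$

The subgradient extragradient method of Censor, Gibali and Reich [10] solves (1.1) in a Hilbert space with one projection onto $C$ and one onto a half-space in each step. Kraikaew and Saejung [14] made it strongly convergent by adding the step of Halpern [13]. Liu [16] carried their method over to Banach spaces. With a constant step size it reads
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda Ax_n),\\ T_n=\{w\in E:\langle w-y_n,Jx_n-\lambda Ax_n-Jy_n\rangle\le0\},\\ w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda Ay_n),\\ x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n),\end{cases}\tag{1.2}$$
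where $J$ is the duality mapping, $\Pi$ is the generalized projection and $\alpha_n\in[0,1]$.

**Theorem 1.1** ([16, Theorem 3.5]). *Let $E$ be uniformly smooth and 2-uniformly convex with constant $c_1$, and let $VI(C,A)\ne\emptyset$. If $0<\lambda<c_1/L$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to\Pi_{VI(C,A)}x_0$.*

The proof rests on the decay of the residual $r_n=\|x_n-y_n\|$, which vanishes exactly when $x_n$ solves (1.1). We measure its size around time $n$ by
$$\bar r_n=\Big(\frac1n\sum_{k=n}^{2n-1}r_k^2\Big)^{1/2}.$$

For the non-Euclidean extragradient method without the Halpern step, the squared residuals are summable, which gives the order $n^{-1/2}$; see Dang and Lan [12]. Summing [16, Lemma 3.3] gives the same order for (1.2) when $\alpha_n=O(1/n)$.

In Hilbert spaces the Halpern step can do much more. With weights of order $1/n$ and a small step size, the extra anchored gradient method of Yoon and Ryu [18] has residual $O(1/n)$. See [9] for constraints, [4] for other weights, and [11] for a recent account in terms of regularization. In normed spaces the order $1/n$ is known for Halpern's iteration of norm-nonexpansive mappings [5, 17], but the steps of (1.2) need not be norm-nonexpansive. Slow convergence of the last iterate is known for some unanchored non-Euclidean methods [8].

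This leaves the following questions.

- (Q1) Can the Halpern step in (1.2) improve the order $n^{-1/2}$ outside Hilbert spaces?
- (Q2) Are weights of order $1/n$ still the right choice?
- (Q3) What is the best order that the weights can produce in $L^p$?

We answer them for constant step sizes and nonincreasing weights. Theorem 3.6 gives $\bar r_n=O(n^{-2/3})$ for $\alpha_n=(n+1)^{-2/3}$ in every smooth 2-uniformly convex space. Theorem 4.1 shows that the exponent $2/3$ is optimal in the worst case in every infinite-dimensional $L^p$ space, $1<p<2$. It also shows that the weights $a/(n+b)$ give only the exponent $1/2$ there. Both theorems cover the extra anchored gradient method as well, so its best exponent drops from $1$ to $2/3$ as soon as $p<2$. To our knowledge, both the upper and the lower bound are new.

The upper bound compares the iterates with a Tikhonov regularized solution, an idea that goes back at least to Bakushinskii and Polyak [2]. For the lower bound we construct a subspace of $L^p$ on which the method imitates a difference scheme for a nonlinear conservation law. As the weights decrease, one coordinate drifts slowly. The drift drives waves, the waves break, and breaking forces a large residual. We detect it with a test function from the kinetic formulation of Brenier [6] and of Lions, Perthame and Tadmor [15].

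## 2. Preliminaries

Throughout, $E$ is a smooth, 2-uniformly convex real Banach space. It is reflexive, and the duality mapping $J$, which is the gradient of $\frac12\|\cdot\|^2$, is a homogeneous, norm-to-weak continuous bijection onto $E^*$. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
It lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$, and it satisfies
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$
There is $c_1>0$ such that
$$\phi(x,y)\ge c_1\|x-y\|^2,\qquad \langle x-y,Jx-Jy\rangle\ge c_1\|x-y\|^2 .\tag{2.2}$$
In particular, $J^{-1}$ is $c_1^{-1}$-Lipschitz. In $L^p$, $1<p\le2$, one can take $c_1=p-1$; see [3].

For a nonempty closed convex set $C$, the point $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$.

**Lemma 2.1** ([1]). *A point $w\in C$ equals $\Pi_Cx$ if and only if $\langle z-w,Jx-Jw\rangle\le0$ for all $z\in C$.*

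**Lemma 2.2** ([16, proof of Theorem 3.5]). *Let $\alpha\in[0,1]$ and $Jx=\alpha Jx_0+(1-\alpha)Jw$. Then, for every $u\in E$,*
$$\phi(u,x)\le\alpha\phi(u,x_0)+(1-\alpha)\phi(u,w),$$
$$\phi(u,x)\le(1-\alpha)\phi(u,w)+2\alpha\langle x-u,Jx_0-Ju\rangle .$$

**Lemma 2.3** ([7]). *If $B:E\to E^*$ is hemicontinuous and strongly monotone, then $VI(C,B)\neq\emptyset$ for every nonempty closed convex set $C$.*

## 3. The upper bound

We assume the following conditions.

- (C1) $C$ is a nonempty closed convex subset of $E$.
- (C2) $A:E\to E^*$ is monotone and $L$-Lipschitz on $E$, and $0<\lambda<c_1/L$.
- (C3) There are $x^*\in VI(C,A)$ and $R>0$ with $\|x^*\|\le R$ and $\|x_0\|\le R$.

The Lipschitz condition is imposed on all of $E$ because $x_n$ may lie outside $C$.

**Algorithm 3.1.** *Let $\{\alpha_n\}\subset[0,1]$ be nonincreasing. Starting from $x_0\in E$ and $w_{-1}=x_0$, put*
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda Av_n),\\ T_n=\{w\in E:\langle w-y_n,Jx_n-\lambda Av_n-Jy_n\rangle\le0\},\\ w_n=\Pi_{C_n}J^{-1}(Jx_n-\lambda Ay_n),\\ x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n),\end{cases}$$
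*and $r_n=\|x_n-y_n\|$. One of the following rules is used for all $n$:*

- (H) *$v_n=x_n$ and $C_n=T_n$;*
- (EAG) *$v_n=w_{n-1}$ and $C_n=C$.*

**Remark 3.2.** Rule (H) gives (1.2). In a Hilbert space, rule (EAG) gives the extra anchored gradient method [9, 18], with iterates $w_n$. All results below hold for both rules. In either case $C\subset C_n\subset T_n$, by Lemma 2.1.

The next lemma is a small modification of [16, Lemma 3.3]. Put
$$\mu=\lambda L/c_1,\qquad \gamma=c_1(1-\mu),\qquad K_0=c_1\mu^2/(1-\mu).$$

**Lemma 3.3.** *For $n\ge0$ and $u\in C$,*
$$\|w_n-y_n\|\le\|v_n-y_n\|,\tag{3.1}$$
$$\|v_{n+1}-x_{n+1}\|\le\|w_n-x_{n+1}\|\le\alpha_n(\|x_0\|+\|w_n\|)/c_1,\tag{3.2}$$
$$\phi(u,w_n)\le\phi(u,x_n)-\gamma r_n^2+K_0\|v_n-x_n\|^2-2\lambda\langle y_n-u,Ay_n\rangle.\tag{3.3}$$

*Proof.* Inequality (3.2) follows from the Lipschitz continuity of $J^{-1}$. For the others we drop the index $n$. Since $w\in T_n$ and $C\subset C_n$,
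$$\langle w-y,Jx-\lambda Av-Jy\rangle\le0,\qquad\langle u-w,Jx-\lambda Ay-Jw\rangle\le0.\tag{3.4}$$
Taking $u=y$ and adding gives $\langle w-y,Jw-Jy\rangle\le\lambda\langle w-y,Av-Ay\rangle$. By (2.2), this implies (3.1).

For general $u$, two applications of (2.1), together with (3.4), give
$$\phi(u,w)\le\phi(u,x)-\phi(w,y)-\phi(y,x)+2\lambda\langle w-y,Av-Ay\rangle-2\lambda\langle y-u,Ay\rangle.$$
By (2.2),
$$2\lambda\langle w-y,Av-Ay\rangle-\phi(w,y)\le c_1\mu^2\|v-y\|^2\le c_1\mu r^2+K_0\|v-x\|^2.$$
Since $\phi(y,x)\ge c_1r^2$, we obtain (3.3). □

In the rest of this section we assume $\alpha_n\to0$. The letter $K$ denotes constants depending only on $c_1$, $\mu$ and $\{\alpha_n\}$.

**Lemma 3.4.** *The quantities $\|x_n\|$, $\|w_n\|$ and $r_n$ are at most $KR$.*

*Proof.* Put $b_n=\phi(x^*,w_n)$, so that $\|w_n\|\le R+\sqrt{b_n}$. Monotonicity gives $\langle y_n-x^*,Ay_n\rangle\ge0$. Hence $b_0\le4R^2$, and Lemmas 2.2 and 3.3 yield
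$$b_{n+1}\le4\alpha_nR^2+(1-\alpha_n)b_n+K\alpha_n^2(R^2+b_n).$$
Once $K\alpha_n\le\frac12$, this implies $b_{n+1}\le\max\{b_n,9R^2\}$. Thus $b_n\le KR^2$ for all $n$. Finally, $\|x_n\|\le\max\{\|x_0\|,\|w_{n-1}\|\}$, and (3.3) with $u=x^*$ bounds $r_n$. □

**Lemma 3.5.** *For every $a\in(0,\frac12]$ there are numbers $\Phi_k\in[0,KR^2]$ such that*
$$\Phi_{k+1}+\frac\gamma4r_k^2\le\Big(1-\frac{\alpha_k}2\Big)\Phi_k+KR^2\Big(\alpha_{k-1}^2+\frac{(\alpha_k-a)^2}{\alpha_k}\Big)\tag{3.5}$$
*whenever $k\ge1$ and $0<\alpha_k\le\frac12$.*

*Proof.* By Lemma 2.3 there is $u\in C$ such that, with $d=Jx_0-Ju$,
$$\Big\langle y-u,\lambda Au-\frac a{1-a}d\Big\rangle\ge0\qquad\text{for all }y\in C.\tag{3.6}$$
Since $\langle x^*-u,Au\rangle\le\langle x^*-u,Ax^*\rangle\le0$, we have $\langle x^*-u,d\rangle\le0$. By (2.1), $\phi(x^*,u)\le\phi(x^*,x_0)\le4R^2$. Hence $\|u\|\le3R$ and $\|d\|\le4R$.

Put $\Phi_k=\phi(u,x_k)$, which is at most $KR^2$. By (3.6) and monotonicity,
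$$\lambda\langle y_k-u,Ay_k\rangle\ge\frac a{1-a}\langle y_k-u,d\rangle.$$
Insert this in (3.3), and use (3.2) and the second inequality of Lemma 2.2. We get
$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k-\frac\gamma2r_k^2+KR^2\alpha_{k-1}^2+2\alpha_k\langle x_{k+1}-y_k,d\rangle+2\frac{\alpha_k-a}{1-a}\langle y_k-u,d\rangle.$$

By (3.1) and (3.2), $\|x_{k+1}-y_k\|\le r_k+KR\alpha_{k-1}$. So the fourth term on the right is at most $\frac\gamma8r_k^2+KR^2\alpha_{k-1}^2$. Also $\|y_k-u\|\le r_k+\sqrt{\Phi_k/c_1}$, so the fifth term is at most
$$\frac\gamma8r_k^2+\frac{\alpha_k}2\Phi_k+KR^2\frac{(\alpha_k-a)^2}{\alpha_k}.$$
This proves (3.5). □

**Theorem 3.6.** *Assume (C1)–(C3). Let $\{\alpha_n\}\subset(0,1]$ be nonincreasing with limit $0$, and let $\{n\alpha_n\}$ be nondecreasing. Then Algorithm 3.1 satisfies*
$$\bar r_n\le KR\Big(\alpha_n+\frac1{n\sqrt{\alpha_n}}\Big),\qquad n\ge1.$$
*In particular, $\bar r_n\le KRn^{-2/3}$ for $\alpha_n=(n+1)^{-2/3}$.*

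*Proof.* By Lemma 3.4 we may assume that $n$ is large. Let $m\ge n$ and $a=\alpha_m$. For $m/2\le k\le2m$, the two monotonicity assumptions give
$$\alpha_k\ge\frac a2,\qquad\alpha_{k-1}\le4a,\qquad|\alpha_k-a|\le\frac{2a|k-m|}m.$$
For these $k$, (3.5) becomes
$$\Phi_{k+1}+\frac\gamma4r_k^2\le\Big(1-\frac a4\Big)\Phi_k+KR^2\Big(a^2+\frac{a(k-m)^2}{m^2}\Big).\tag{3.7}$$
Iterating from $\lceil m/2\rceil$ to $m-1$ gives
$$\Phi_m\le KR^2\Big(e^{-am/12}+\sum_{i\ge1}\Big(1-\frac a4\Big)^{i-1}\Big(a^2+\frac{ai^2}{m^2}\Big)\Big)\le KR^2\Big(a+\frac1{(am)^2}\Big).$$

Let $\ell=\min\{n,\lfloor1/\alpha_n\rfloor\}$, so that $\ell\le m$ and $\ell\le1/a$. Summing (3.7) over $m\le k<m+\ell$ gives
$$\sum_{k=m}^{m+\ell-1}r_k^2\le KR^2\Big(a+\frac1{(am)^2}\Big)\le KR^2\Big(\alpha_n+\frac1{(n\alpha_n)^2}\Big).$$
Since $n\alpha_n\ge\alpha_1$, the range $n\le k<2n$ is covered by at most $Kn\alpha_n$ such intervals. Adding their contributions and dividing by $n$ completes the proof. □

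**Remark 3.7.** For $\alpha_n=(n+1)^{-2/3}$, the weight conditions of Theorem 1.1 hold, and Theorem 3.6 adds the following.

1. The tails satisfy $\sum_{k\ge n}r_k^2\le KR^2n^{-1/3}$.
2. For each $\delta\in(0,1)$, we have $r_k\le KR\delta^{-1/2}n^{-2/3}$ for all but $\delta n$ indices in $[n,2n)$.
3. The constants depend on $E$ only through $c_1$. No modulus of smoothness enters.

## 4. The lower bound in $L^p$

In this section $E$ is an infinite-dimensional $L^p$ space with $1<p<2$, for example $\ell^p$ or $L^p[0,1]$. Fix $L$ and $\lambda$ with $0<\lambda L<p-1$, and fix one of the two rules in Algorithm 3.1. For given weights, let $W_n$ be the supremum of $\bar r_n/R$ over all $C,A,x_0,R$ satisfying (C1)–(C3).

**Theorem 4.1.**

1. *There is $\kappa>0$, depending only on $p$ and $\lambda L$, such that every nonincreasing sequence $\{\alpha_n\}\subset[0,1]$ satisfies*
$$\limsup_{n\to\infty}n^{2/3}W_n\ge\kappa.$$
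2. *If $\alpha_n=a(n+b)^{-\theta}\in(0,1]$, with $a,b>0$ and $0<\theta\le1$, then $W_n$ lies between two positive constant multiples of $n^{-\min\{\theta,1-\theta/2\}}$.*

The theorem follows from an estimate at a single time $n$.

**Proposition 4.2.** *There is $\kappa_0>0$, depending only on $p$ and $\lambda L$, with the following property. Let $\{\alpha_k\}\subset[0,1]$ be nonincreasing, and let $n\ge1$ satisfy*
$$\alpha_{\lceil3n/2\rceil}\le\tfrac9{10}\alpha_n.\tag{4.1}$$
*Then, with $\beta=\max\{\alpha_n,1/(2n)\}$,*
$$4W_n^2+\beta^2\ge\frac{\kappa_0}{n^2\beta}.$$

We divide the proof into lemmas. From now on, $K$ and the constants in $O(\cdot)$ depend only on $p$ and $\lambda L$.

We first describe the subspace. Let $I$ be a finite set with weights $\nu_i>0$ of total mass $M\le\frac12$. On $\mathbb R^I$ put $(u,u')=\sum\nu_iu_iu_i'$ and $|u|^2=(u,u)$. Gradients on $\mathbb R\times\mathbb R^I$ refer to the inner product $bb'+(u,u')$. Define
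$$N(b,u)^p=(1-M)(b^2+|u|^2)^{p/2}+\sum_{i\in I}\nu_i(b^2+u_i^2)^{p/2},$$
$$F(t)=t+(1+t^2)^{p/2-1}t .$$
Then $N$ is a norm and $1<F'\le2$. Moreover, $F'(0)=2$ and $F'(t)\to1$ as $t\to\infty$, so $F$ is not linear. This is where $p<2$ is used.

**Lemma 4.3.**

(a) *There is $K_p\ge1$, depending only on $p$, with the following property. For every $\beta>0$ there are linear maps $U:\mathbb R\times\mathbb R^I\to E$ and $P:E\to\mathbb R^I$ such that $e=U(1,0)$ has norm one,*
$$\langle U(b,u),Je\rangle=b,\qquad PU(b,u)=u,\qquad|Px|\le K_p\|x\|,$$
*and the gradients of $\frac12\|U(\cdot)\|^2$ and $\frac12N^2$ differ by at most $\beta$ on $\{b^2+|u|^2\le4\}$.*

(b) *On $\{|b-1|+|u|\le\frac12\}$, the gradient of $\frac12N^2$ has the form*
$$\big(b+O(|u|^2),\ (F_{b,u}(u_i))_{i\in I}\big),$$
*where $F_{b,u}$ is smooth and odd, and*
$$\sup|F_{b,u}'-F'|\le K(|b-1|+|u|+M).$$
*The second component of the gradient is a $K$-Lipschitz function of $(b,u)$ on this set.*

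*Proof.* (a) We use the classical Gaussian embedding. Let $\Omega$ be the disjoint union of probability spaces $\Omega_0$ and $\Omega_i$, $i\in I$. Each of them carries independent standard Gaussian variables $\Gamma_0$ and $\Gamma_i$, $i\in I$. Write $a_p=(\mathbb E|\Gamma_0|^p)^{1/p}$, and define $U_0(b,u)\in L^p(\Omega)$ by
$$a_pU_0(b,u)=\begin{cases}(1-M)^{1/p}\big(b\Gamma_0+\sum_i\sqrt{\nu_i}\,u_i\Gamma_i\big)&\text{on }\Omega_0,\\ \nu_i^{1/p}(b\Gamma_0+u_i\Gamma_i)&\text{on }\Omega_i.\end{cases}$$
Then $\|U_0(b,u)\|=N(b,u)$. Since $N$ is even in $u$ and $N(b,0)=|b|$, the vector $e_0=U_0(1,0)$ satisfies $\langle U_0(b,u),Je_0\rangle=b$. Put
$$(P_0x)_i=a_p(1-M)^{-1/p}\nu_i^{-1/2}\int_{\Omega_0}x\Gamma_i,\qquad\Lambda x=(\langle x,Je_0\rangle,P_0x).$$
Then $\Lambda U_0$ is the identity. Hölder's inequality gives $\|\Lambda\|\le1+2a_pa_{p/(p-1)}$.

Approximate $U_0$ by a linear map $U'$ whose values are simple functions. Set
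$$e=\frac{U'(1,0)}{\|U'(1,0)\|},\qquad U(b,u)=be+U'(0,u)-\langle U'(0,u),Je\rangle e,$$
and let $P$ be the second component of $(\Lambda U)^{-1}\Lambda$. As $U'\to U_0$, we have $U\to U_0$. Since $J$ is uniformly continuous on bounded sets, the gradient $U^*JU$ converges to $U_0^*JU_0$ uniformly on bounded sets. So the assertions hold in $L^p(\Omega)$ when $U'$ is close enough to $U_0$.

The range of $U$ lies in an isometric copy of some finite-dimensional $\ell_p^d$. The space $E$ contains an isometric copy of $\ell_p^d$ that is the range of a norm-one projection. This transfers $U$ and $P$ to $E$.

(b) Differentiation gives the second component, with
$$F_{b,u}(t)=N(b,u)^{2-p}\Big[(1-M)(b^2+|u|^2)^{p/2-1}+(b^2+t^2)^{p/2-1}\Big]t .$$
By concavity, $b^2\le N(b,u)^2\le b^2+2|u|^2$. In particular, $N$ is $\sqrt2$-Lipschitz. It follows that $F'_{b,u}(t)$ is bounded and is Lipschitz in $(b,u)$, uniformly in $t$. Since $F_{1,0}(t)=F(t)-Mt$, both estimates for the second component follow. By Euler's identity, the first component is
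$$b^{-1}\Big(N(b,u)^2-\sum_i\nu_iu_iF_{b,u}(u_i)\Big)=b+O(|u|^2).\qquad\square$$

Put $f=F^{-1}$ and $\omega=\min\{1/8,\lambda L/(5K_p^2)\}$. The next lemma provides a force $g$ under which the solution of $\xi_\tau+\omega f(\xi)_z=g$, starting from zero, breaks before time $1$. It also provides a test function that detects the breaking.

**Lemma 4.4.** *There are smooth functions $g(\tau,z)$ and $\psi(\tau,z,\xi)$, defined for $\tau\in[0,1]$ and depending only on $p$ and $\omega$, with the following properties. The function $g$ vanishes for $\tau\le\frac14$ and for $\tau\ge\frac23$. The function $\psi$ has compact support in $[0,1]\times(0,1)\times\mathbb R$. The primitive $S(\tau,z,\xi)=\int_{-\infty}^\xi\psi(\tau,z,\xi')\,d\xi'$ satisfies*
$$S_\tau+\omega\int_{-\infty}^\xi f'(\xi')\psi_z(\tau,z,\xi')\,d\xi'+g\psi=0,\tag{4.2}$$
$$S(1,z,\xi)\ge0,\qquad\int_0^1S(0,z,0)\,dz=-1.\tag{4.3}$$

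*Proof.* Choose $\xi_*$ with $f''(\xi_*)\ne0$. Let $\Xi$ be smooth, equal to $0$ on $[0,\frac14]$ and equal to $\xi_*$ on $[\frac12,1]$. Put
$$Z(\tau)=\tfrac12+\omega\int_0^\tau f'(\Xi(\tau'))\,d\tau'.$$
Choose a smooth function $\zeta$ that equals $1$ on $[0,\frac12]$, is positive on $[0,\frac34]$, and equals $\frac45-\tau$ on $[\frac23,1]$. Set $h=\zeta''/(\omega f''(\xi_*)\zeta)$ on $[0,\frac34]$ and $h=0$ afterwards. Define
$$g(\tau,z)=\Xi'(\tau)+h(\tau)(z-Z(\tau)).$$

The planar system
$$z'=\omega f'(\xi),\qquad\xi'=g(\tau,z)$$
has a global, area-preserving flow, and $(Z,\Xi)$ is its trajectory from $(\frac12,0)$. Along this trajectory, the solution of the variational equation with initial value $(1,0)$ is $\big(\zeta,\zeta'/(\omega f''(\xi_*))\big)$. So the derivative of the time-one map has upper left entry $\zeta(1)<0$. Its determinant is one, so the lower right entry of its inverse is also $\zeta(1)$.

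Consequently, for small $\delta>0$, the trajectory ending at $(Z(1),\Xi(1)+\delta)$ starts in $\{\xi<0\}$, and the trajectory ending at $(Z(1),\Xi(1)-\delta)$ starts in $\{\xi>0\}$. Let $\chi\ge0$ be smooth with integral one. Take its support so close to $(Z(1),\Xi(1))$ that these two statements hold on the supports of $\chi(z,\xi-\delta)$ and $\chi(z,\xi+\delta)$, respectively. Let $\psi$ be constant along trajectories, with
$$\psi(1,z,\xi)=\chi(z,\xi+\delta)-\chi(z,\xi-\delta).$$
Since $0\le z'\le\frac18$, the support condition holds if the support of $\chi$ is small.

Integrating $\psi_\tau+\omega f'\psi_z+g\psi_\xi=0$ in $\xi$ gives (4.2). Next, $S(1,z,\xi)=\int_{\xi-\delta}^{\xi+\delta}\chi(z,\xi')\,d\xi'\ge0$. Finally, by area preservation, the integral of $\psi(0,\cdot,\cdot)$ over $\{\xi<0\}$ is $-1$. □

We now begin the proof of Proposition 4.2, with $\kappa_0=\varepsilon^{10}$. The number $\varepsilon>0$ will be subject to finitely many smallness conditions, each depending only on $p$ and $\lambda L$. The constants $K$ do not depend on $\varepsilon$.

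Put $\Delta=\varepsilon^3/(n\beta)$. Until the end of that proof, we assume for contradiction that
$$n(4W_n^2+\beta^2)<\varepsilon^7\Delta.\tag{4.4}$$
Let $m=\lfloor\varepsilon/\beta\rfloor$. Since $n\beta\ge\frac12$, we have
$$\Delta\le2\varepsilon^3,\qquad\beta\le2\varepsilon^7\Delta,\qquad\frac\varepsilon2\le\beta m\le\varepsilon,\qquad\frac1\varepsilon\le m\le2\varepsilon n.\tag{4.5}$$

The drifting coordinate will follow the sequence defined by
$$t_0=0,\qquad t_k^+=t_k+\beta(\varepsilon-t_k),\qquad t_{k+1}=(1-\alpha_k)t_k^+ .$$
Put $q_k=t_{k+1}-t_k$. We divide time into intervals of length $m$ by setting
$$k_j=n+jm,\qquad j_*=\lfloor n/m\rfloor-2,\qquad k_*=k_{j_*+1}\le2n-m.$$
Finally, let
$$\Delta_j=mq_{k_j},\qquad\mathcal J=\{1\le j\le j_*:\Delta_j\ge\Delta\}.$$

**Lemma 4.5.** *The sequence $\{t_k\}$ is nondecreasing and lies in $[0,\varepsilon]$. Moreover, $q_k\ge\Delta_j/(2m)$ for $k_j\le k<k_{j+1}$, and*
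$$\varepsilon^2\le\sum_{j\in\mathcal J}\Delta_j\le2\varepsilon.$$

*Proof.* Clearly $t_k\in[0,\varepsilon]$, $q_0\ge0$ and $q_k\le\beta\varepsilon$. Also
$$q_k=(1-\alpha_k)(1-\beta)q_{k-1}+(\alpha_{k-1}-\alpha_k)t_{k-1}^+.$$
Hence $q_k\ge0$, and $q_k\ge(1-2\beta)q_{k-1}$ for $k\ge n$. By (4.5),
$$q_{k'}\ge q_k/2\qquad\text{for }n\le k\le k'\le k+m.\tag{4.6}$$
This gives the bound on $q_k$. It also gives $\Delta_j\le2(t_{k_{j+1}}-t_{k_j})$, and hence the upper bound on the sum.

Next, $t_n\le\varepsilon/2$. If $\beta=\alpha_n$, this follows from $q_n\ge0$. If $\beta=1/(2n)$, it follows from $t_n\le n\beta\varepsilon$.

We claim that $t_{k_{j_*}}-t_n\ge\varepsilon/300$. This is clear if $t_{k_{j_*}}\ge0.51\varepsilon$. Otherwise, (4.1) shows that for $\lceil3n/2\rceil\le k<k_{j_*}$,
$$q_k=\beta(\varepsilon-t_k)-\alpha_kt_k^+\ge\beta\varepsilon\big(0.49-0.9(0.51+\beta)\big)\ge0.03\beta\varepsilon.$$
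By (4.5) there are at least $n/4$ such indices. Since $n\beta\ge\frac12$, the claim follows.

By (4.6), $t_{k_j}-t_{k_{j-1}}\le2\Delta_j$, so $\sum_{j=1}^{j_*}\Delta_j\ge\varepsilon/600$. The indices outside $\mathcal J$ contribute at most $n\Delta/m\le2\varepsilon^2$. This proves the lower bound for small $\varepsilon$. □

We can now define the variational inequality. To each $j\in\mathcal J$ we attach a block of $m$ coordinates:
$$I=\mathcal J\times(\mathbb Z/m\mathbb Z),\qquad\nu_{j,i}=M_j/m,\qquad M_j=\varepsilon^4\Delta\Delta_j.$$
By Lemma 4.5, the total mass satisfies
$$\varepsilon^6\Delta\le M\le2\varepsilon^5\Delta.\tag{4.7}$$
Write $(u,u')_j=\frac1m\sum_iu_{j,i}u'_{j,i}$ and $|u|_j^2=(u,u)_j$, so that $|u|^2=\sum_jM_j|u|_j^2$. Let $(Du)_{j,i}=u_{j,i}-u_{j,i-1}$, and put $z_i=i/m$ for $0\le i\le m$.

For $j\in\mathcal J$, let $\tau_j:\mathbb R\to[0,1]$ interpolate linearly the values
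$$\tau_j(t_k)=(k-k_j)/m,\qquad k_j\le k\le k_{j+1},$$
and be constant on the two remaining half-lines. By Lemma 4.5, $\tau_j$ is $(2/\Delta_j)$-Lipschitz. Define $G:\mathbb R\to\mathbb R^I$ by
$$G(s)_{j,i}=g(\tau_j(s),z_i)/m,\qquad0\le i<m.$$
Block $j$ of $G(s)$ vanishes unless $t_{k_j}+\Delta/8<s<t_{k_{j+1}}$, and these intervals are disjoint. Since $\sqrt{M_j}\le\varepsilon^2\Delta_j$, it follows from (4.5) and (4.7) that
$$\operatorname{Lip}G\le K\varepsilon^2/m\le\beta,\qquad|G(s)|^2\le KM/m^2\le K\varepsilon^3\Delta\beta^2.\tag{4.8}$$

Take $U,P,e$ from Lemma 4.3(a), with the present $\beta$. Let $C$ be the range of $U$, let $x_0=e$, and define
$$s(x)=\langle x,Je\rangle-1,\qquad B(x)=\omega DPx+\beta Px-G(s(x)),$$
$$\lambda Ax=\beta(s(x)-\varepsilon)Je+P^*B(x),$$
where $\langle x,P^*u\rangle=(Px,u)$.

To check monotonicity, put $\sigma=s(x)-s(x')$ and $u=P(x-x')$. Since $(u,Du)=\frac12|Du|^2$, (4.8) gives
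$$\lambda\langle x-x',Ax-Ax'\rangle\ge\beta(\sigma^2+|u|^2-|\sigma||u|)\ge0.$$
Since $\beta\le\omega$, the Lipschitz constant of $\lambda A$ is at most $5K_p^2\omega\le\lambda L$. The point $x^*=(1+\varepsilon)e$ lies in $C$ and satisfies $Ax^*=0$. Thus (C1)–(C3) hold with $R=2$.

Run Algorithm 3.1 on this problem. By (4.4),
$$\sum_{k=n}^{2n-1}(r_k^2+\beta^2)\le\varepsilon^7\Delta.\tag{4.9}$$

**Lemma 4.6.** *The points $x_k,v_k,y_k,w_k$ lie in $\mathbb Re$ for $k\le k_1$, and within distance $K\varepsilon$ of $e$ for $k\le k_*$. For $k_1\le k\le k_*$ we have $\|v_k-x_k\|\le\|w_{k-1}-x_k\|\le K\beta$.*

*Proof.* We show by induction that for $k\le k_1$ the four points lie in $\mathbb Re$, that $0\le s(x_k)\le t_k$, and that
$$s(v_k),\ s(y_k),\ s(w_k)\in[s(x_k),t_k^+].$$
The assertions about $x_0$ and $v_0$ are trivial. Suppose that those about $x_k$ and $v_k$ hold. Since $t_k^+\le t_{k_1}+\Delta/8$, the map $B$ vanishes at every $x\in\mathbb Re$ with $s(x)\le t_k^+$. Hence the projections act trivially, and we obtain successively
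$$y_k=x_k+\beta(\varepsilon-s(v_k))e,\qquad w_k=x_k+\beta(\varepsilon-s(y_k))e,$$
with $s(y_k)$ and $s(w_k)$ in $[s(x_k),t_k^+]$. Since $s(x_{k+1})=(1-\alpha_k)s(w_k)$ and $t_k^+\le t_{k+1}^+$, the assertions about $x_{k+1}$ and $v_{k+1}$ follow.

In particular, $\phi(x^*,x_{k_1})\le\varepsilon^2=\phi(x^*,x_0)$ and $\|w_{k_1-1}\|\le2$. Let $k\ge k_1$ and suppose that $\|w_{k-1}\|\le2$. Since $\alpha_{k-1}\le\beta$, Lemmas 3.3 and 2.2 give
$$\|w_{k-1}-x_k\|\le K\beta,\qquad\phi(x^*,w_k)\le\phi(x^*,x_k)+K\beta^2,$$
$$\phi(x^*,x_{k+1})\le\max\{\varepsilon^2,\phi(x^*,w_k)\}.$$
By (4.9), $Kn\beta^2\le\varepsilon^2$. So induction shows that, for $k\le k_*$, both $\phi(x^*,x_k)$ and $\phi(x^*,w_k)$ are at most $2\varepsilon^2$, and $\|w_k\|\le2$. Finally, $r_k\le\varepsilon$ for $k_1\le k\le k_*$ by (4.9). □

For $x\in E$, define $\xi(x)\in\mathbb R^I$ by $\langle U(0,u),Jx\rangle=(u,\xi(x))$ for all $u$. Note that $\xi$ vanishes on $\mathbb Re$. Put
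$$\xi_k=\xi(x_k),\qquad\sigma_k=\langle e,Jx_k\rangle-1,\qquad u_k=Py_k.$$
By Lemma 2.1, the functionals $Jx_k-\lambda Av_k-Jy_k$ and $Jx_k-\lambda Ay_k-Jw_k$ are bounded above on the linear space $C$, so they vanish on it. Therefore
$$\xi(y_k)=\xi_k-B(v_k),\qquad\xi_{k+1}=(1-\alpha_k)(\xi_k-B(y_k)),\tag{4.10}$$
$$\langle e,Jy_k\rangle-1=\sigma_k+\beta(\varepsilon-s(v_k)),\qquad\sigma_{k+1}=(1-\alpha_k)\big(\sigma_k+\beta(\varepsilon-s(y_k))\big).\tag{4.11}$$

We have $y_k=U(1+s(y_k),u_k)$. Let $F_k=F_{1+s(y_k),u_k}$, and let $\eta_k=F_k(u_k)$, with $F_k$ applied to each coordinate. For $k\le k_*$, Lemmas 4.3 and 4.6 give
$$|\xi(y_k)-\eta_k|\le\beta,\qquad|\langle e,Jy_k\rangle-1-s(y_k)|\le K|u_k|^2+\beta,\tag{4.12}$$
$$\sup|F_k'-F'|\le K\varepsilon,\qquad\tfrac12\le F_k'\le3.\tag{4.13}$$

For $k_1\le k<k_*$ and $j\in\mathcal J$, put
$$d_{k,j}=|\xi_{k+1}-\xi_k|_j+|B(y_k)|_j+|\xi_k-\eta_k|_j+|Du_k|_j,\qquad\mathcal D_j=\sum_{k=k_1}^{k_*-1}d_{k,j}^2.$$

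**Lemma 4.7.** $\displaystyle\sum_{j\in\mathcal J}M_j\mathcal D_j\le K\varepsilon^7\Delta$.

*Proof.* Let $k_1\le k<k_*$ and $\rho_k=r_k+r_{k+1}+\beta$. By (3.1) and Lemma 4.6, each of $\|v_k-y_k\|$, $\|y_{k+1}-y_k\|$ and $\|v_{k+1}-v_k\|$ is at most $K\rho_k$. Lemma 4.3(b) then gives $|\eta_{k+1}-\eta_k|\le K\rho_k$.

The map $B$ is $K$-Lipschitz. So the first equation of (4.10), together with (4.12), gives $|\xi_k|\le K$ and $|\xi_{k+1}-\xi_k|\le K\rho_k$. Since $\alpha_k\le\beta$, the second equation gives $|B(y_k)|\le K\rho_k$. It follows that
$$|\xi_k-\eta_k|\le|B(v_k)|+\beta\le K\rho_k,$$
$$\omega|Du_k|\le|B(y_k)|+\beta|u_k|+|G(s(y_k))|\le K\rho_k.$$
Thus $\sum_jM_jd_{k,j}^2\le K\rho_k^2$. Sum over $k$ and use (4.9). □

**Lemma 4.8.** *For $0\le k<k_*$,*
$$|s(y_k)-t_k|\le K\varepsilon^3\Delta.\tag{4.14}$$
*For $j\in\mathcal J$ and $k_j\le k\le k_{j+1}$,*
$$|\xi_{k_j}|_j^2\le4\mathcal D_j,\qquad|\xi_k|_j^2\le4\mathcal D_j+K/\varepsilon.\tag{4.15}$$

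*Proof.* Let $k_1\le k<k_*$. Since $F_k$ is increasing, $F_k(t)(t-t')\ge\int_{t'}^tF_k$ for all $t,t'$. Summing around a block gives $(\eta_k,Du_k)_j\ge0$. By (4.13), we also have $(\eta_k,u_k)_j\ge\frac13|\eta_k|_j^2$. Hence (4.10) yields
$$\begin{aligned}|\xi_{k+1}|_j^2&\le|\xi_k|_j^2-2(\eta_k,B(y_k))_j+3d_{k,j}^2\\&\le|\xi_k|_j^2-\frac\beta3|\eta_k|_j^2+\frac3\beta|G(s(y_k))|_j^2+3d_{k,j}^2\\&\le\Big(1-\frac\beta6\Big)|\xi_k|_j^2+\frac3\beta|G(s(y_k))|_j^2+4d_{k,j}^2.\end{aligned}\tag{4.16}$$
Multiply by $M_j$, sum over $j$, and iterate from $\xi_{k_1}=0$. By (4.8) and Lemma 4.7, we get $|\xi_k|^2\le K\varepsilon^3\Delta$. Since $|u_k|\le2|\eta_k|\le2|\xi_k|+2|\xi_k-\eta_k|$, we also get $|u_k|^2\le K\varepsilon^3\Delta$. For $k<k_1$ we have $u_k=0$.

Now (4.5), (4.11) and (4.12) give $|s(y_k)-\sigma_k|\le K\varepsilon^3\Delta$ for all $k<k_*$. Moreover, $\sigma_0=t_0$ and
$$\sigma_{k+1}-t_{k+1}=(1-\alpha_k)\big[(1-\beta)(\sigma_k-t_k)+\beta(\sigma_k-s(y_k))\big].$$
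By induction, $|\sigma_k-t_k|\le K\varepsilon^3\Delta$. This proves (4.14).

By (4.14), $s(y_k)\le t_{k_j}+\Delta/8$ for $k<k_j$, so block $j$ of $G(s(y_k))$ vanishes for these $k$. During the next $m$ steps, $|G(s(y_k))|_j^2\le K/m^2$. Summing (4.16) and using $\beta m\ge\varepsilon/2$ gives (4.15). □

**Lemma 4.9.** *There is $c>0$, depending only on $p$ and $\lambda L$, such that $\mathcal D_j\ge c$ for every $j\in\mathcal J$.*

*Proof.* Fix $j$. For $k_j\le k\le k_{j+1}$, put
$$\mathcal S_k=\frac1m\sum_{i=0}^{m-1}S\Big(\frac{k-k_j}m,\,z_i,\,(\xi_k)_{j,i}\Big).$$
All derivatives of $S$ of order at most two are bounded. So (4.3), (4.5) and (4.15) give
$$\mathcal S_{k_{j+1}}\ge0,\qquad\mathcal S_{k_j}\le-1+K\varepsilon+K\sqrt{\mathcal D_j}.\tag{4.17}$$

Now fix $k_j\le k<k_{j+1}$, and write $\tau=(k-k_j)/m$ and $d=d_{k,j}$. Let $\xi_i,\xi_i^+,\eta_i,u_i$ be the coordinates of $\xi_k,\xi_{k+1},\eta_k,u_k$ in block $j$. Taylor expansion at $(\tau,z_i,\eta_i)$ gives
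$$\mathcal S_{k+1}-\mathcal S_k=\frac1m\sum_i\Big[\frac1mS_\tau(\tau,z_i,\eta_i)+\psi(\tau,z_i,\eta_i)(\xi_i^+-\xi_i)\Big]+O(m^{-2}+d^2).\tag{4.18}$$
By (4.10),
$$\xi_i^+-\xi_i=-\omega(u_i-u_{i-1})+\frac1mg\big(\tau_j(s(y_k)),z_i\big)-\beta u_i-\frac{\alpha_k}{1-\alpha_k}\xi_i^+.\tag{4.19}$$
The last two terms contribute $O(\beta(|\xi_k|_j+d))$ to (4.18). By (4.14) and $\Delta_j\ge\Delta$, we have $|\tau_j(s(y_k))-\tau|\le K\varepsilon^3$. So the second term of (4.19) is $(g(\tau,z_i)+O(\varepsilon))/m$.

For the first term, put
$$H(z,t)=\int_{-\infty}^t\psi(\tau,z,F_k(t'))\,dt'.$$
By (4.13), $H_{tt}$ and $H_{zz}$ are bounded by $K$. Hence
$$\psi(\tau,z_i,\eta_i)(u_i-u_{i-1})=H(z_i,u_i)-H(z_i,u_{i-1})+O\big((u_i-u_{i-1})^2\big).$$
Since $H$ vanishes at $z=0$ and at $z=1$, we may shift the index cyclically in the second term. This gives
$$\begin{aligned}\frac1m\sum_i\psi(\tau,z_i,\eta_i)(u_i-u_{i-1})&=\frac1m\sum_i\big[H(z_i,u_i)-H(z_{i+1},u_i)\big]+O(d^2)\\&=-\frac1{m^2}\sum_iH_z(z_i,u_i)+O(m^{-2}+d^2).\end{aligned}$$
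By (4.13), $(F_k^{-1})'=f'+O(\varepsilon)$ on the support of $\psi$. A change of variable therefore gives
$$H_z(z_i,u_i)=\int_{-\infty}^{\eta_i}f'(\xi')\psi_z(\tau,z_i,\xi')\,d\xi'+O(\varepsilon).$$

Insert these estimates in (4.18). The main terms add up to $m^{-2}$ times the sum of the left side of (4.2) over the points $(\tau,z_i,\eta_i)$, so they vanish. Using $\beta d\le\beta^2+d^2$ and (4.5), we are left with
$$\mathcal S_{k+1}-\mathcal S_k\le K\Big(\frac\varepsilon m+\beta|\xi_k|_j+d_{k,j}^2\Big).$$
Sum over the $m$ steps, and use (4.15), (4.17) and $\beta m\le\varepsilon$. The result is
$$1\le K\big(\sqrt\varepsilon+\sqrt{\mathcal D_j}+\mathcal D_j\big).$$
If $K\sqrt\varepsilon\le\frac12$, this bounds $\mathcal D_j$ from below by a positive constant independent of $\varepsilon$. □

*Proof of Proposition 4.2.* By (4.7) and Lemmas 4.9 and 4.7,
$$c\,\varepsilon^6\Delta\le cM\le\sum_{j\in\mathcal J}M_j\mathcal D_j\le K\varepsilon^7\Delta.$$
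This is false for small $\varepsilon$. Hence (4.4) fails, which is the assertion with $\kappa_0=\varepsilon^{10}$. □

*Proof of Theorem 4.1.* Take $C=\{0\}$, $A=0$ and $\|x_0\|=R$. Then $y_k=w_k=0$ and $x_{k+1}=\alpha_kx_0$. Therefore
$$W_n\ge\alpha_{2n}.\tag{4.20}$$

(1) Choose $\kappa>0$ with $16\kappa^3<\kappa_0$, and suppose that $W_n\le\kappa n^{-2/3}$ for all large $n$. By (4.20), $\alpha_n\le2\kappa n^{-2/3}$ for all large $n$.

Condition (4.1) then holds for infinitely many $n$. Otherwise $n^{2/3}\alpha_n$ would grow geometrically along a sequence $n_{i+1}=\lceil3n_i/2\rceil$, because $\frac9{10}(\frac32)^{2/3}>1$. For large $n$ satisfying (4.1), we have $\beta\le2\kappa n^{-2/3}$, and Proposition 4.2 gives
$$8\kappa^2n^{-4/3}\ge4W_n^2+\beta^2\ge\frac{\kappa_0}{2\kappa}n^{-4/3}.$$
This contradicts the choice of $\kappa$.

(2) The upper bound is Theorem 3.6. If $\theta\le\frac23$, the lower bound is (4.20). If $\theta>\frac23$, then (4.1) holds for all large $n$, and $\beta$ has order $n^{-\theta}$. Thus $\beta^2=o(1/(n^2\beta))$, and Proposition 4.2 bounds $W_n$ below by a positive multiple of $n^{\theta/2-1}$ for large $n$. The remaining $n$ are covered by (4.20). □

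**Remark 4.10.** The constraint in the example serves only to select a subspace. The proof of Proposition 4.2 is unchanged if $E$ is replaced by the linear space $C$ itself. So the proposition also holds for unconstrained problems, if the supremum is taken over all finite-dimensional subspaces of $L^p$.

**Remark 4.11.** Theorem 4.1(1) does not extend to the smallest residual. Take $\alpha_0=\alpha_1=1$ and $\alpha_k=\min\{1,4j2^{-j}\}$ for $2^j\le k<2^{j+1}$, $j\ge1$. For large $j$, apply Lemma 3.5 with $a=4j2^{-j}$. At the midpoint of this interval, $\Phi_k\le KR^2(e^{-j}+a)\le KR^2a$. Summing (3.5) over the second half then gives an index with $r_k\le KRa$. Hence these weights satisfy
$$\min_{k\le n}r_k=O(R\log n/n).$$

## 5. Conclusions

With a constant step size and the weights $(n+1)^{-2/3}$, the Halpern step improves the root mean square residual of Liu's method from $O(n^{-1/2})$ to $O(n^{-2/3})$ in every smooth 2-uniformly convex space. In infinite-dimensional $L^p$ spaces with $1<p<2$, this is the best worst-case order over all nonincreasing weights, and the customary weights $a/(n+b)$ give no improvement over $n^{-1/2}$. The same holds for the extra anchored gradient method, so its Hilbert space acceleration survives only in part.

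The problem used for the lower bound depends on $n$. We have not treated nonmonotone weights or variable step sizes, and we do not claim that Theorem 3.6 is sharp for $p=2$.
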